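\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{question}[thm]{Question}

\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\std}{std}
\DeclareMathOperator{\lis}{lis}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sM}{\mathsf{M}}

\title{Desarrangements avoiding longer patterns:\\ enumeration and Wilf equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Desarrangements are the permutations that open with a maximal decreasing run of even length. Bsila, Cox, Hugo, Styron, and Zhuang counted those which avoid patterns of length 3. We extend their enumeration for single patterns to longer patterns. We prove that two patterns of length 4 are avoided by equally many desarrangements of every length if and only if they are Wilf equivalent and have the same first ascent, so that there are nine classes. We give exact formulas for every pattern of length 4 other than 1324 and 4231, for which no formula is known even among all permutations. For each $m\geq3$, we also give one formula covering $m(m-1)$ patterns of length $m$; when $m=3$, these are all six patterns. In all of the enumerated cases, we find the limiting proportion of desarrangements among the permutations avoiding the pattern.
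\end{abstract}

\section{Introduction}

We write $\Sym_n$ for the set of permutations $\pi=\pi_1\pi_2\cdots\pi_n$ of $[n]\coloneqq\{1,\dots,n\}$. The \textit{first ascent} $\fa(\pi)$ is the largest $k$ with $\pi_1>\pi_2>\cdots>\pi_k$, and is $0$ for the empty permutation. We call $\pi$ a \textit{desarrangement} if $\fa(\pi)$ is even. Thus $41325$ and $4321$ are desarrangements, while $42135$ is not. D\'esarm\'enien \cite{Des} introduced these permutations and showed that the number $d_n$ of desarrangements in $\Sym_n$ equals the number of derangements.

If $w$ is a word of $k$ distinct integers, let $\std(w)\in\Sym_k$ be the permutation whose letters are in the same relative order. A permutation \textit{avoids} the \textit{pattern} $\sigma$ if it has no subsequence $w$ with $\std(w)=\sigma$. Let $\Sym_n(\sigma)$ be the set of $\sigma$-avoiding permutations in $\Sym_n$, let $s_n(\sigma)$ be its size, and let $d_n(\sigma)$ be the number of desarrangements in it. Two patterns are \textit{Wilf equivalent} if they give the same sequence $s_n$.

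Bsila, Cox, Hugo, Styron, and Zhuang \cite{BCHSZ} counted the desarrangements avoiding any set of patterns of length 3. For single patterns they found three sequences: the Fine numbers for $123$, $132$, and $231$, alternating sums of Catalan numbers for $213$ and $312$, and the Catalan numbers for $321$. As they point out, the usual symmetries of patterns are of no help here, since they do not preserve desarrangements. Their closing conjecture, on fixed and pixed points, has since been proved by Dong and Xu \cite{DX} and by Henke, Stephens, and Zhuang \cite{HSZ}. Those results also concern patterns of length 3, and we know of no earlier enumeration of desarrangements avoiding a longer pattern.

The three groups of patterns above are those with first ascent $1$, $2$, and $3$. We show that the first ascent plays the same role for longer patterns. To describe the patterns, let $\iota_k\coloneqq12\cdots k$ and $\delta_k\coloneqq k\cdots21$. The \textit{complement} $\pi^c$ of $\pi\in\Sym_n$ has $i$th letter $n+1-\pi_i$. The \textit{direct sum} $\alpha\oplus\beta$ consists of a copy of $\alpha$ followed by a copy of $\beta$ on larger letters; in the \textit{skew sum} $\alpha\ominus\beta$, the copy of $\beta$ is on smaller letters. Let $\cM_m$ consist of the patterns
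\[
\delta_p\oplus\iota_b\oplus\delta_q\qquad(p,q\geq1,\quad b\geq0,\quad p+b+q=m)
\]
and their complements. These $m(m-1)$ patterns are Wilf equivalent to $\iota_m$ by the theorem of Backelin, West, and Xin \cite{BWX}. We have $\cM_3=\Sym_3$, and $\cM_4$ is the Wilf class of $1234$.

Section \ref{s-tools} develops our tools. In Section \ref{s-all}, we find $d_n(\sigma)$ for every $m\geq3$ and every $\sigma\in\cM_m$, and we show that $d_n(\sigma)/s_n(\sigma)$ tends to an explicit rational number. In Section \ref{s-four}, we find algebraic generating functions for the ten patterns Wilf equivalent to $1342$. We then prove that two patterns of length 4 give the same sequence $d_n$ exactly when they are Wilf equivalent and have the same first ascent (Theorem \ref{t-class}). Table \ref{tb-four} lists the nine resulting classes. The classification includes $1324$ and $4231$, but we do not obtain formulas for these two patterns.

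\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|l|c|l|}
\hline
$\sigma$ & $\fa(\sigma)$ & $d_n(\sigma)$ for $4\leq n\leq8$ & $\lim d_n(\sigma)/s_n(\sigma)$ & Theorems\\
\hline
1234, 1243, 1432, & 1 & 9, 40, 203, 1102, 6339 & $27/64$ & \ref{t-all}, \ref{t-limit}\\
\quad 2341, 3412, 3421 & & & & \\
2134, 2143, 4123 & 2 & 8, 34, 165, 868, 4868 & $90/343$ & \\
3214, 4312 & 3 & 9, 38, 187, 986, 5543 & $3/10$ & \\
4321 & 4 & 8, 36, 178, 948, 5356 & $8/27$ & \\
\hline
1342, 1423, 2314, & 1 & 9, 40, 203, 1098, 6263 & $\sqrt3/4$ & \ref{t-1342}, \ref{t-1342limit}\\
\quad 2413, 2431 & & & & \\
3124, 3142, 3241, 4132 & 2 & 8, 34, 164, 854, 4717 & $320/1369$ & \\
4213 & 3 & 9, 38, 186, 970, 5363 & $295/1152$ & \\
\hline
1324 & 1 & 9, 40, \dots & & \ref{t-class}\\
4231 & 2 & 8, 34, \dots & & \\
\hline
\end{tabular}
\caption{\label{tb-four}The nine classes of patterns of length 4.}
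\end{table}

Our proofs adapt the shading argument of Babson--West \cite{BW} and Backelin--West--Xin \cite{BWX}. We combine it with Fomin's growth diagrams, as used by Krattenthaler \cite{Kra}, and with the labeled paths of Bloom and Saracino \cite{BS}, from which Bloom and Elizalde \cite{BE} rederived B\'ona's enumeration \cite{Bon} of $\Sym_n(1342)$. Some individual equivalences in Table \ref{tb-four} are implicit in earlier work. Bloom \cite{Blo} and Ge, Yan, and Zhang \cite{GYZ} gave bijections preserving the descent set, and we use Bloom's. When $\sigma$ begins with an ascent, our problem can be phrased in terms of words with one repeated letter, and Wilf equivalences for words were found by Jel\'{\i}nek--Mansour \cite{JM} and Guo--Krattenthaler--Zhang \cite{GKZ}. The length of the initial run also appears in Bousquet-M\'elou's treatment of monotone patterns \cite{BM} and in the refined Wilf equivalences of Fu, Lin, and Wang \cite{FLW}.

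\section{Counting permutations by their first ascent}\label{s-tools}

For $0\leq k\leq n$ and $\beta\in\Sym_k$, let $s_n(\sigma\mid\beta)$ be the number of $\pi\in\Sym_n(\sigma)$ with $\std(\pi_1\cdots\pi_k)=\beta$. The number of $\pi\in\Sym_n(\sigma)$ with $\fa(\pi)\geq k$ is then
\begin{equation}\label{e-a}
a_{n,k}(\sigma)\coloneqq s_n(\sigma\mid\delta_k)=s_n(\sigma^c\mid\iota_k).
\end{equation}
Since $\sum_{k=0}^{\fa(\pi)}(-1)^k$ is $1$ for a desarrangement and $0$ otherwise, we have
\begin{equation}\label{e-alt}
d_n(\sigma)=\sum_{k=0}^n(-1)^ka_{n,k}(\sigma).
\end{equation}
In this section we prove identities relating the numbers $a_{n,k}$ for different patterns.

\subsection{Preliminary lemmas}

We first identify two features of $\sigma$ that can be read from the sequence $d_n(\sigma)$.

\begin{lem}\label{l-growth}
If $\sigma$ has length at least $3$, then $s_{n-3}(\sigma)\leq d_n(\sigma)\leq s_n(\sigma)$ for all $n\geq3$. In particular, $d_n(\sigma)$ and $s_n(\sigma)$ have the same exponential growth rate.
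\end{lem}

\begin{proof}
Choose $\alpha\in\{213,312\}$ different from $\sigma$, and let $\pi\in\Sym_{n-3}(\sigma)$. If $\sigma$ is not a direct sum of two nonempty permutations, then $\alpha\oplus\pi$ avoids $\sigma$. Otherwise $\sigma$ is not a skew sum of two nonempty permutations, and $\alpha\ominus\pi$ avoids $\sigma$. Both have first ascent $2$.
\end{proof}

\begin{lem}\label{l-fa}
Let $m\geq3$, $\sigma\in\Sym_m$, and $r=\fa(\sigma)$. Then
\[
d_{m+1}-d_{m+1}(\sigma)=\begin{cases}
m+(r-1)(m-2)/2, & \text{if $r$ is odd,}\\
m^2-m-r(m-2)/2, & \text{if $r$ is even.}
\end{cases}
\]
Consequently, $m$, $d_m(\sigma)$, and $d_{m+1}(\sigma)$ determine $r$.
\end{lem}

\begin{proof}
Call a position $i$ of $\pi\in\Sym_{m+1}$ \textit{good} if deleting $\pi_i$ leaves an occurrence of $\sigma$. Suppose that $i<j$ are good. The increasing bijection $[m+1]\setminus\{\pi_i\}\to[m+1]\setminus\{\pi_j\}$ sends $\pi_{h+1}$ to $\pi_h$ for $i\leq h<j$. It shifts all the letters that it moves by $1$ in the same direction, so $\pi_i\cdots\pi_j$ is a monotone string of consecutive integers. Hence the good positions form an interval. The number $b_k$ of $\pi\in\Sym_{m+1}$ which contain $\sigma$ and have $\fa(\pi)\geq k$ is therefore $b_k'-b_k''$. Here $b_k'$ counts the pairs $(\pi,i)$ with $\fa(\pi)\geq k$ and $i$ good, and $b_k''$ counts those in which $i+1$ is also good.

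Let $1\leq k\leq r+1$. A pair of the first kind is determined by $i$ and $\pi_i$. For each of the $m+1$ values of $\pi_i$, exactly one $i\leq k$ is allowed. Every $i>k$ is allowed if $k\leq r$, and none if $k=r+1$. A pair of the second kind arises by replacing $\sigma_i$ with two consecutive integers. If $k\leq r$, they may decrease for any $i$ and increase for $i\geq k$. If $k=r+1$, they must decrease and we need $i\leq r$. Thus
\[
b_k=(m+1)(m+2-k)-(2m-k+1)=m^2+m+1-km\qquad(1\leq k\leq r)
\]
and $b_{r+1}=m+1-r$. Also $b_0=b_1$, and $b_k=0$ for $k>r+1$. Evaluating $\sum_k(-1)^kb_k$ gives the formula.

Finally, $d_m-d_m(\sigma)$ is $1$ if $r$ is even and $0$ if $r$ is odd, and each case of the formula is strictly monotone in $r$.
\end{proof}

\subsection{Rook placements}

A \textit{Ferrers board} $F$ is a finite set of unit cells in the first quadrant that is closed under moving left or down. Its \textit{border} is the path of east and south steps from its upper left corner to its lower right corner. A \textit{placement} on $F$ has exactly one rook in each row and each column. For a vertex $V$ of the border, the rooks in the rectangle with corners $(0,0)$ and $V$ form a permutation. Its length is the number of east steps minus the number of south steps before $V$, which we call the \textit{level} $h(V)$. So the border of a board with a placement is a Dyck path. Let $\cR_F(\alpha)$ be the set of placements for which all of these permutations avoid $\alpha$.

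We need two known descriptions of placements. In both, the border of $F$ is a Dyck path.

\begin{thm}[Fomin; see {\cite[Section 2]{Kra}} or {\cite[proof of Theorem 3.4]{BE}}]\label{t-Fomin}
Assign to each border vertex the Robinson--Schensted shape of its permutation. This gives a bijection from the placements on $F$ to the sequences of partitions which begin and end with $\emptyset$, gain a box at each east step, and lose a box at each south step.
\end{thm}

\begin{thm}[Bloom--Saracino {\cite[Theorems 1--3]{BS}}]\label{t-BS}
Label each border vertex $V$ with the length $\Lambda(V)$ of a longest increasing subsequence of its permutation. This gives a bijection from $\cR_F(312)$ to the labelings by nonnegative integers such that:
\begin{enumerate}
\item[\normalfont(i)] the label rises by $0$ or $1$ at each east step, and falls by $0$ or $1$ at each south step;
\item[\normalfont(ii)] the first and last labels are $0$, and no two consecutive labels are $0$;
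\item[\normalfont(iii)] if $V$ precedes $V'$, they have the same level, and no vertex between them has a lower level, then $\Lambda(V)\geq\Lambda(V')$.
\end{enumerate}
The same holds for $\cR_F(231)$ with the inequality in \textup{(iii)} reversed. Replacing each nonzero label $\Lambda(V)$ by $h(V)+1-\Lambda(V)$ gives a bijection between $\cR_F(312)$ and $\cR_F(231)$.
\end{thm}

\begin{lem}\label{l-rook}
Let $\{\alpha,\alpha'\}$ be $\{\iota_q,\delta_q\}$ or $\{231,312\}$. There is a bijection $\cR_F(\alpha)\to\cR_F(\alpha')$ with the following property. Whenever the first $j$ columns of $F$ have equal height, the rooks in these columns increase (respectively, decrease) if and only if they decrease (respectively, increase) in the image. For $\{\iota_q,\delta_q\}$, this holds for any consecutive columns of equal height.
\end{lem}

\begin{proof}
For $\{\iota_q,\delta_q\}$, conjugate every partition in Theorem \ref{t-Fomin}. By Schensted's theorem, this exchanges $\cR_F(\iota_q)$ and $\cR_F(\delta_q)$. Two adjacent columns of equal height give two consecutive east steps, and the boxes gained there come from row inserting their two rooks. By the row bumping lemma, the second box is strictly right of and weakly above the first if the rooks increase, and is strictly below and weakly left of it if they decrease. Conjugation exchanges these two cases.

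For $\{231,312\}$, use the bijection of Theorem \ref{t-BS}. We may assume $j\geq1$. The vertex reached after the first $j$ east steps has level $j$, and its permutation consists of the first $j$ rooks. Its label is $j$ exactly when they increase and $1$ exactly when they decrease, and the bijection exchanges these two labels.
\end{proof}

\subsection{Exchanging a block of a pattern}

We now transfer Lemma \ref{l-rook} to permutations. The construction is that of \cite{BW,BWX}, modified so that the first $k$ columns are treated alike.

Fix a nonempty pattern $\tau$ and $0\leq k\leq n$. Plot $\pi\in\Sym_n$ by putting points in the cells $(i,\pi_i)$ of an $n\times n$ grid. A \textit{witness} for a cell is an occurrence of $\tau$ in $\pi_{k+1}\cdots\pi_n$ lying strictly above and to the right of it. Cells with a witness are \textit{shaded}, as are the points in them. The shaded cells form a Ferrers board, and the same rows are shaded in each of the first $k$ columns. The \textit{frame} of $\pi$ consists of the set of shaded cells, the unshaded points in the last $n-k$ columns, and the set of rows of the unshaded points in the first $k$ columns.

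Delete the rows and columns of all unshaded points. The remaining shaded cells form a Ferrers board $F$ carrying a placement $R(\pi)$. The frame determines $F$, as well as the number $j$ of shaded points among the first $k$ points of $\pi$. The first $j$ columns of $F$ have equal height. For $\beta\in\Sym_k$, let $\beta^{(j)}$ be the subword of $\beta$ formed by the letters $1,\dots,j$.

\begin{lem}\label{l-frame}
Fix a frame and $\beta\in\Sym_k$. Then $\pi\mapsto R(\pi)$ is a bijection from the permutations with this frame and with $\std(\pi_1\cdots\pi_k)=\beta$ to the placements on $F$ whose first $j$ rooks form the pattern $\beta^{(j)}$. Moreover, if $\alpha$ is nonempty and $\beta$ avoids $\alpha\oplus1$, then $\pi$ avoids $\alpha\oplus\tau$ if and only if $R(\pi)\in\cR_F(\alpha)$.
\end{lem}

\begin{proof}
The shaded points among the first $k$ are the $j$ lowest. Thus $\beta$ and the frame determine the location of every unshaded point, and the map is injective. Conversely, given a placement as in the statement, restore the deleted rows, columns, and points in the locations prescribed by $\beta$ and the frame. We get a permutation $\pi'$ beginning with the pattern $\beta$, and we must check that its shading is that of the frame.

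Let $\pi$ be any permutation with the given frame. For a cell shaded in $\pi$, choose a witness whose first point is as far right as possible. None of its points is shaded, since a witness for such a point would be a better choice. So this witness is also present in $\pi'$. In the other direction, consider a witness in $\pi'$ for some cell. If all of its points are restored points, then it is a witness in $\pi$. If not, one of its points lies in a cell shaded in $\pi$, and every cell below and to the left of that one is shaded in $\pi$. The two shadings therefore agree.

An occurrence of $\alpha$ in a rectangle of $F$, together with a witness for the upper right cell of the rectangle, is an occurrence of $\alpha\oplus\tau$ in $\pi$. Conversely, take an occurrence of $\alpha\oplus\tau$ in $\pi$. Since $\beta$ avoids $\alpha\oplus1$, its copy of $\tau$ lies in the last $n-k$ columns. This copy is a witness for the cell in the last column and the top row of the copy of $\alpha$, so $R(\pi)\notin\cR_F(\alpha)$.
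\end{proof}

For $k\geq0$ and $r\geq1$, define
\[
\eta_{k,r}\coloneqq\begin{cases}
\iota_k, & \text{if }k\leq r,\\
\iota_{r-1}\oplus\delta_{k-r+1}, & \text{if }k\geq r.
\end{cases}
\]
For example, $\eta_{6,3}=126543$ and $\eta_{k,1}=\delta_k$.

\begin{prop}\label{p-exchange}
Let $\tau$ be nonempty, let $0\leq k\leq n$, and let $\{\alpha,\alpha'\}$ be $\{231,312\}$ in either order. Then:
\begin{enumerate}
\item[\normalfont(a)] $s_n(\delta_p\oplus\tau\mid\iota_k)=s_n(\iota_p\oplus\tau\mid\delta_k)$ for $p\geq2$;
\item[\normalfont(b)] $s_n(\alpha\oplus\tau\mid\iota_k)=s_n(\alpha'\oplus\tau\mid\delta_k)$;
\item[\normalfont(c)] $s_n(\delta_r\oplus\tau\mid\delta_k)=s_n(\iota_r\oplus\tau\mid\eta_{k,r})$ for $r\geq1$;
\item[\normalfont(d)] $a_{n,k}(\tau\oplus\delta_q)=a_{n,k}(\tau\oplus\iota_q)$ for $q\geq1$, and $a_{n,k}(\tau\oplus231)=a_{n,k}(\tau\oplus312)$;
\item[\normalfont(e)] $s_n(\iota_b\oplus\delta_q\mid\iota_k)=s_n(\iota_{b+q}\mid\eta_{k,b+1})$ for $b,q\geq1$.
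\end{enumerate}
\end{prop}

\begin{proof}
On both sides of (a), (b), and (c), the prescribed prefix satisfies the avoidance hypothesis of Lemma \ref{l-frame}. So we may compare the two sides one frame at a time, and (a) and (b) follow from Lemma \ref{l-rook}. The same applies to (c) for frames with $j<r$, since then $\eta_{k,r}^{(j)}=\iota_j$. If $j\geq r$, then $\delta_j$ contains $\delta_r$ and $\eta_{k,r}^{(j)}$ contains $\iota_r$, so the frame contributes to neither side.

For (d) and (e), we use the case of Lemma \ref{l-frame} with an empty prefix, rotated through $180^\circ$. A cell is now shaded if it lies strictly above and to the right of an occurrence of $\tau$. The permutations with a given frame correspond to all placements on a board, and avoiding $\tau\oplus\gamma$ corresponds to avoiding the rotation of $\gamma$. Rotation fixes the monotone patterns and exchanges $231$ with $312$.

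If $\pi_1>\cdots>\pi_k$, then these $k$ points are unshaded, so they are shared by all permutations with the same frame. Summing the identity $|\cR_F(\iota_q)|=|\cR_F(\delta_q)|$ or $|\cR_F(231)|=|\cR_F(312)|$ over such frames proves (d).

For (e), take $\tau=\iota_b$. The first $b$ points are never shaded, so the argument for (d) applies if $k\leq b$. Let $k>b$, and suppose that $\pi_1<\cdots<\pi_b$. If $i>b$ and $\pi_{b+1},\dots,\pi_{i-1}$ all exceed $\pi_b$, then the shaded cells in column $i$ are exactly those above row $\pi_b$. By induction, the points in columns $b+1,\dots,k$ are all shaded if and only if they are all above row $\pi_b$, and in that case these columns become consecutive columns of equal height in $F$. So both sides of (e) involve only the frames in which the first $b$ points increase and the next $k-b$ are shaded. For such a frame, the left side counts the placements in $\cR_F(\delta_q)$ that increase in those $k-b$ columns, and the right side counts the placements in $\cR_F(\iota_q)$ that decrease there. Lemma \ref{l-rook} completes the proof.
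\end{proof}

\section{Patterns of arbitrary length}\label{s-all}

Throughout this section, $\ell\geq2$, $\sigma\in\cM_{\ell+1}$, and $r=\fa(\sigma)$, so that $1\leq r\leq\ell+1$.

\subsection{Exact enumeration}

Let $\cP_j$ be the set of partitions with at most $j$ parts, and let $\cP_j(n)$ consist of those of size $n$. The set $\cP_0$ contains only the empty partition, and $\cP_{-1}$ has no elements. We write $1^j$ for a column of $j$ boxes, and we add partitions part by part. For $\nu\in\cP_{\ell-r}$, put
\[
\tilde\nu\coloneqq\nu+1^{\ell-r+1}.
\]
Let $f^{\lambda/\kappa}$ be the number of standard Young tableaux of shape $\lambda/\kappa$, which is $0$ unless $\kappa\subseteq\lambda$. For the shapes below it is given by an $\ell\times\ell$ determinant \cite[Corollary 7.16.3]{Sta}.

\begin{thm}\label{t-all}
For all $n\geq0$, we have
\[
d_n(\sigma)=\sum_{k=0}^{r-1}(-1)^k\!\!\sum_{\lambda\in\cP_\ell(n)}\!\!f^\lambda f^{\lambda/1^k}
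+\sum_{k=r}^{n}(-1)^k\!\!\sum_{\substack{\lambda\in\cP_\ell(n-k)\\ \nu\in\cP_{\ell-r}}}\!\!\binom{|\nu|+k-r}{k-r}f^\nu f^\lambda f^{(\lambda+1^\ell)/\tilde\nu}.
\]
More precisely, the inner sum with index $k\leq n$ equals $a_{n,k}(\sigma)$. In particular, the distribution of $\fa$ over $\Sym_n(\sigma)$ depends only on $n$, $\ell$, and $r$.
\end{thm}

Taking $\ell=2$ and $r=1,2,3$ gives the three sequences found in \cite{BCHSZ}. Taking $\ell=3$ gives the first four classes of Table \ref{tb-four}. We begin the proof by reducing to the increasing pattern.

\begin{lem}\label{l-reduce}
For $0\leq k\leq n$, we have $a_{n,k}(\sigma)=s_n(\iota_{\ell+1}\mid\eta_{k,r})$.
\end{lem}

\begin{proof}
If $\sigma=\delta_p\oplus\iota_b\oplus\delta_q$, then $r=p$. Parts (d) and (c) of Proposition \ref{p-exchange} give
\[
a_{n,k}(\sigma)=a_{n,k}(\delta_r\oplus\iota_{b+q})=s_n(\iota_{\ell+1}\mid\eta_{k,r}).
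\]
Now let $\sigma^c=\delta_p\oplus\iota_b\oplus\delta_q$, and recall that $a_{n,k}(\sigma)=s_n(\sigma^c\mid\iota_k)$. If $p\geq2$, then $r=1$, and part (a) gives $a_{n,k}(\sigma)=a_{n,k}(\iota_{p+b}\oplus\delta_q)$. The latter pattern has first ascent $1$ and was treated above. If $p=1$ and $q\geq2$, then $\sigma^c=\iota_{b+1}\oplus\delta_q$ and $r=b+2$, so part (e) applies. If $p=q=1$, then $\sigma^c=\iota_{\ell+1}$ and $r=\ell+1$. In this case the claim is \eqref{e-a} for $k\leq r$, and both sides vanish for $k>r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-all}]
We use the Robinson--Schensted correspondence with all tableaux transposed, so that the number of rows is the length $\lis$ of a longest increasing subsequence. The first $k$ letters of a permutation increase exactly when $1,\dots,k$ lie in the first column of its recording tableau, and decrease exactly when they lie in the first row. Hence
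\begin{equation}\label{e-RS}
s_n(\iota_{\ell+1}\mid\iota_k)=\sum_{\lambda\in\cP_\ell(n)}f^\lambda f^{\lambda/1^k}
\quad\text{and}\quad
s_n(\iota_{\ell+1}\mid\delta_k)=\sum_{\lambda\in\cP_\ell(n)}f^\lambda f^{\lambda/(k)}.
\end{equation}
With Lemma \ref{l-reduce}, the first formula settles the case $k<r$. If $k\geq r=\ell+1$, then $a_{n,k}(\sigma)=0$ and the inner sum is empty. So assume that $r\leq\ell$ and $k\geq r$.

A permutation $\pi\in\Sym_n$ beginning with the pattern $\eta_{k,r}$ is determined by the word $w=\pi_{k+1}\cdots\pi_n$. Let $v_1<\cdots<v_k$ be the letters missing from $w$, let $v_0=0$, and let $w_{>v}$ be the subword of $w$ formed by the letters greater than $v$. The longest increasing subsequence of $\pi$ ending at $v_i$ has length $\min(i,r)$. So $\pi$ avoids $\iota_{\ell+1}$ if and only if
\begin{equation}\label{e-flag}
\lis(w_{>v_i})\leq\ell-i\qquad\text{for }0\leq i\leq\min(k,r).
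\end{equation}

Read the letters $n,n-1,\dots,1$ in this order, and keep track of the shape of the subword of $w$ formed by the letters read so far. This shape gains a box at each letter of $w$, and so it describes a standard tableau. That tableau is the insertion tableau of the reverse complement of $\std(w)$. Thus each standard tableau of shape $\lambda$ comes from exactly $f^\lambda$ choices of $\std(w)$. Condition \eqref{e-flag} says that $\lambda\in\cP_\ell(n-k)$ and that, for $1\leq i\leq r$, the letter $v_i$ is read before any box appears in row $\ell-i+1$. For a fixed $\lambda$, we count the ways to grow $\lambda$ and interleave $v_k,\dots,v_1$ subject to these rules.

Let $\nu$ be the shape at the moment when $v_r$ is read. The rule for $v_r$ says that $\nu\in\cP_{\ell-r}$. Before this moment, there are $f^\nu$ ways to grow $\nu$ and $\binom{|\nu|+k-r}{k-r}$ ways to interleave $v_k,\dots,v_{r+1}$. To describe what happens afterwards, shift $\lambda$ one column to the right, and regard $v_i$, for $i<r$, as the box in the first column and in row $\ell-i+1$. The rules require these boxes to appear from top to bottom, each before its right neighbor. The allowed orders are thus the standard tableaux of shape $(\lambda+1^\ell)/\tilde\nu$. Summing over $\nu$ and $\lambda$ gives the stated value of $a_{n,k}(\sigma)$, and \eqref{e-alt} finishes the proof.
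\end{proof}

\subsection{Limiting proportions}

Let $\chi_\kappa$ be the irreducible character of the unitary group $U(\ell)$ indexed by $\kappa\in\cP_\ell$, that is, the Schur polynomial in the eigenvalues. Its degree is
\begin{equation}\label{e-Weyl}
\dim\kappa=\prod_{1\leq i<j\leq\ell}\frac{\kappa_i-\kappa_j+j-i}{j-i}.
\end{equation}

\begin{thm}\label{t-limit}
As $n\to\infty$, the ratio $d_n(\sigma)/s_n(\sigma)$ tends to
\[
\rho_{\ell,r}\coloneqq\sum_{k=0}^{r-1}\binom{\ell}{k}\Bigl(-\frac1\ell\Bigr)^{k}
+\Bigl(-\frac1\ell\Bigr)^{r}\sum_{\nu\in\cP_{\ell-r}}f^\nu\dim\tilde\nu\,\Bigl(\frac{\ell}{\ell^2+1}\Bigr)^{|\nu|+1}.
\]
This number is rational. We have $\rho_{\ell,1}=(1+1/\ell)^{-\ell}$ and $\rho_{\ell,\ell+1}=(1-1/\ell)^\ell$, and $\rho_{\ell,r}=e^{-1}+O(1/\ell)$ uniformly in $r$.
\end{thm}

For example, when $\ell=3$ and $r=2$, we have $\nu=(i)$ and $\dim\tilde\nu=(i+1)(i+3)$, so
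\[
\rho_{3,2}=\frac19\sum_{i\geq0}(i+1)(i+3)\Bigl(\frac3{10}\Bigr)^{i+1}=\frac{90}{343}.
\]

\begin{proof}
Following Rains \cite{Rai}, we write our sums as integrals over $U(\ell)$ with respect to Haar probability measure. Let $T=\tr g$ and $\mu_j=\int|T|^j\,dg$. We have $\chi_\kappa T^j=\sum_{\lambda\in\cP_\ell(|\kappa|+j)}f^{\lambda/\kappa}\chi_\lambda$ and $\chi_\lambda\det g=\chi_{\lambda+1^\ell}$. By orthogonality of characters, $s_n(\sigma)=a_{n,0}(\sigma)=\mu_{2n}$, and
\begin{align}
\sum_{\lambda\in\cP_\ell(n)}f^\lambda f^{\lambda/\kappa}&=\int\chi_\kappa\,T^{\,n-|\kappa|}\,\overline T^{\,n}\,dg,\label{e-int1}\\
\sum_{\lambda\in\cP_\ell(n-k)}f^\lambda f^{(\lambda+1^\ell)/\tilde\nu}&=\int\chi_{\tilde\nu}\,\overline{\det g}\;T^{\,n-k-|\nu|+r-1}\,\overline T^{\,n-k}\,dg\label{e-int2}
\end{align}
for $|\kappa|\leq n$ and $|\nu|\leq n-k$. The left side of \eqref{e-int2} vanishes if $|\nu|>n-k$.

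We have $|T|\leq\ell$, with equality exactly at the scalar matrices. Hence the probability measures $|T|^j\,dg/\mu_j$ concentrate on the scalar matrices as $j\to\infty$, and $\mu_{j+1}/\mu_j\to\ell$. Fix $\kappa$, $\nu$, and $k\geq r$. Each integrand above is a power of $|T|$ times a fixed continuous function that is constant on the scalar matrices. After division by $\mu_{2n}$, the two integrals therefore tend to
\begin{equation}\label{e-termwise}
\ell^{-|\kappa|}\dim\kappa\qquad\text{and}\qquad\ell^{-(2k+|\nu|-r+1)}\dim\tilde\nu.
\end{equation}

To justify summing these limits, choose $c$ with $1<c<\ell$ and $c-c^{-1}>\ell-1$. Since $\mu_{j+1}/\mu_j\geq c$ for all large $j$, there is a constant $C$ such that $\mu_{j-i}\leq Cc^{-i}\mu_j$ whenever $0\leq i\leq j$. As $|\chi_{\tilde\nu}|\leq\dim\tilde\nu$, the left side of \eqref{e-int2} is at most $C\mu_{2n}c^{-(2k+|\nu|-r+1)}\dim\tilde\nu$. Now
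\[
\sum_{\nu\in\cP_{\ell-r}}\sum_{k\geq r}\binom{|\nu|+k-r}{k-r}\frac{f^\nu\dim\tilde\nu}{c^{\,2k+|\nu|-r+1}}
=c^{-r}\sum_{\nu\in\cP_{\ell-r}}\frac{f^\nu\dim\tilde\nu}{(c-c^{-1})^{|\nu|+1}}.
\]
This is finite, because $\sum_{\nu\in\cP_{\ell-r}(i)}f^\nu\leq(\ell-1)^i$ and $\dim\tilde\nu$ is bounded by a polynomial in $|\nu|$. By dominated convergence, each limit $\theta_k\coloneqq\lim_na_{n,k}(\sigma)/s_n(\sigma)$ exists, and $d_n(\sigma)/s_n(\sigma)\to\sum_k(-1)^k\theta_k$. Inserting \eqref{e-termwise} into Theorem \ref{t-all} and summing the binomial series in $k$ gives $\rho_{\ell,r}$.

By \eqref{e-RS} and \eqref{e-termwise}, we have $\theta_k=\binom{\ell+k-1}{k}\ell^{-k}$ when $r=1$, and $\theta_k=\binom\ell k\ell^{-k}$ when $r=\ell+1$. This gives the two closed forms. Condition \eqref{e-flag} is valid for all $k$ and $r$, and it becomes more restrictive as $r$ grows. So $\theta_k$ always lies between these two values, and so does $1/k!$. It follows that
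\[
|\rho_{\ell,r}-e^{-1}|\leq\sum_{k\geq0}\left(\binom{\ell+k-1}{k}-\binom\ell k\right)\ell^{-k}=\Bigl(1-\frac1\ell\Bigr)^{-\ell}-\Bigl(1+\frac1\ell\Bigr)^{\ell}=O(1/\ell).
\]

Rationality is clear if $r\geq\ell$, so let $j=\ell-r\geq1$. Put $h_i=\nu_i+j-i$ for $i\in[j]$, and $\Delta=\prod_{i<i'}(h_i-h_{i'})$. Then $f^\nu/|\nu|!=\Delta/\prod_ih_i!$. By \eqref{e-Weyl}, $\dim\tilde\nu=\gamma\Delta\prod_iQ(h_i)$ for a rational number $\gamma$ and an integer polynomial $Q$ that do not depend on $\nu$. The Cauchy--Binet formula gives
\[
z^{\binom j2}\sum_{\nu\in\cP_j}f^\nu\dim\tilde\nu\,\frac{z^{|\nu|}}{|\nu|!}=\gamma\det\Biggl(\sum_{h\geq0}h^{a+b}Q(h)\frac{z^h}{h!}\Biggr)_{0\leq a,b<j}.
\]
Each entry of the determinant lies in $e^z\mathbb Q[z]$, so the sum on the left lies in $e^{jz}\mathbb Q[z]$. Hence $\sum_\nu f^\nu\dim\tilde\nu\,z^{|\nu|}$ is a rational function over $\mathbb Q$ with no pole other than $1/j$, and its value at $\ell/(\ell^2+1)<1/j$ is rational.
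\end{proof}

\section{Patterns of length 4}\label{s-four}

There are three Wilf classes in $\Sym_4$: the class $\cM_4$, the pair $\{1324,4231\}$, and the class
\[
\mathcal B\coloneqq\{1342,\,1423,\,2314,\,2413,\,2431,\,3124,\,3142,\,3241,\,4132,\,4213\}.
\]
The first was treated in Section \ref{s-all}. We now treat $\mathcal B$, and then complete the classification.

\subsection{The Wilf class of 1342}

B\'ona \cite{Bon} proved that the patterns $\sigma\in\mathcal B$ have generating function
\begin{equation}\label{e-Bona}
S\coloneqq\sum_{n\geq0}s_n(\sigma)x^n=\frac{32x}{1+20x-8x^2-(1-8x)^{3/2}}.
\end{equation}
Let $D(x;\sigma)\coloneqq\sum_{n\geq0}d_n(\sigma)x^n$ and $A_k(\sigma)\coloneqq\sum_{n\geq k}a_{n,k}(\sigma)x^n$, so that $D(x;\sigma)=\sum_k(-1)^kA_k(\sigma)$.

\begin{thm}\label{t-1342}
For $\sigma\in\mathcal B$, we have
\[
D(x;\sigma)=\begin{dcases}
\sqrt{\frac{S}{1+x}}, & \text{if }\fa(\sigma)=1,\\
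\frac{S^2}{2S-1}, & \text{if }\fa(\sigma)=2,\\
1+\frac{(S-1)^2}{(1+x)S}, & \text{if }\fa(\sigma)=3.
\end{dcases}
\]
\end{thm}

The proof determines every $A_k(\sigma)$. We first reduce to three patterns.

\begin{lem}\label{l-B}
For $\sigma\in\mathcal B$, the series $A_k(\sigma)$ depend only on $k$ and $\fa(\sigma)$.
\end{lem}

\begin{proof}
Write $\sigma\approx\sigma'$ if $A_k(\sigma)=A_k(\sigma')$ for all $k$. Bloom \cite{Blo} gave bijections $\Sym_n(1423)\to\Sym_n(2413)$ and $\Sym_n(2314)\to\Sym_n(2413)$ that preserve the descent set $\{i:\pi_i>\pi_{i+1}\}$. Hence $1423\approx2413\approx2314$, and taking complements gives $4132\approx3142\approx3241$. Proposition \ref{p-exchange} (d) with $\tau=1$ gives $1342\approx1423$. Since $3124^c=2431$ and $2314^c=3241$, Proposition \ref{p-exchange} (b) with $\tau=1$ gives $2431\approx2314$ and $3241\approx3124$. The only remaining pattern is $4213$.
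\end{proof}

Next we encode the $3124$-avoiding permutations by words, in a variant of the approach of Bloom and Elizalde \cite{BE}. Apply Lemma \ref{l-frame} with $\tau=1$, $\alpha=312$, and an empty prefix. The unshaded points are the right-to-left maxima $(p_1,v_1),\dots,(p_j,v_j)$, listed from left to right. With $p_0=v_{j+1}=0$, we record them by the word
\[
\prod_{i=1}^{j}\sU^{\,p_i-p_{i-1}-1}\,\sM\,\sD^{\,v_i-v_{i+1}-1}.
\]
Erasing each $\sM$ leaves the border of $F$, with $\sU$ for an east step and $\sD$ for a south step. Call a word in $\sU,\sD,\sM$ \textit{peakless} if it has no factor $\sU\sD$ and becomes a Dyck word when each $\sM$ is erased. The word above is peakless. Conversely, every peakless word has the displayed form and specifies points $(p_i,v_i)$, and any placement on its board completes these points to a permutation of which they are the right-to-left maxima. So frames correspond bijectively to peakless words. The letters $\sU$ and $\sM$ correspond, in order, to the letters of the permutation, and we give each of them weight $x$.

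To record the labels of Theorem \ref{t-BS}, we write $\sU_\varepsilon$ for a step at which the label rises by $\varepsilon\in\{0,1\}$, and $\sD_\varepsilon$ for a step at which it falls by $\varepsilon$. For example, $42153$ has the word $\sU_1\sU_0\sU_0\sM\sD_0\sM\sD_0\sD_1$. The \textit{drop} of a word is the sum of the subscripts of its letters $\sD$ minus the sum of the subscripts of its letters $\sU$. An \textit{arch} is a factor $\sU_\varepsilon w\sD_{\varepsilon'}$ running from a $\sU$ to its matching $\sD$; here $w$ is nonempty. A peakless word with subscripts is \textit{admissible} if all of its arches have nonnegative drop. This is condition (iii) of Theorem \ref{t-BS}.

For an admissible word, condition (ii) holds if and only if every outermost arch has the form $\sU_1w\sD_1$ with $w$ of drop $0$. Indeed, (ii) and (iii) force every label at level $0$ to be $0$, and then the neighboring labels must be $1$. Conversely, from any vertex of such a $w$ we can reach its end by passing over arches and letters $\sM$ and $\sD$. None of these raises the label, so all labels in $w$ are at least $1$. In summary:
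\begin{quote}
The $3124$-avoiding permutations correspond bijectively to the concatenations of \textit{blocks}, where a block is either $\sM$ or $\sU_1w\sD_1$ with $w$ a nonempty admissible word of drop $0$.
\end{quote}

Let $K(u)\in\mathbb Z[u][[x]]$ count all admissible words, with $u$ marking the drop, and put $y\coloneqq xK(0)$. The blocks are counted by $x+x(K(0)-1)=y$, so
\begin{equation}\label{e-y}
S=\frac1{1-y}.
\end{equation}
An admissible word is a sequence of letters $\sM$ and admissible arches. If $w$ is admissible, then the arch $\sU_\varepsilon w\sD_{\varepsilon'}$ is admissible unless $\varepsilon=1$, $\varepsilon'=0$, and $w$ has drop $0$. Therefore
\[
\frac1{K(u)}=1-x-\frac xu\Bigl((1+u)^2(K(u)-1)-(K(0)-1)\Bigr),
\]
which simplifies to
\begin{equation}\label{e-K}
\frac u{K(u)}=u+xu(1+u)-x(1+u)^2K(u)+y.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t-1342}]
By Lemma \ref{l-B}, it suffices to consider $2431$, $3124$, and $4213$.

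\smallskip
\textit{The pattern $2431$.} By \eqref{e-a}, $A_k(2431)$ counts the $3124$-avoiding permutations whose first $k$ letters increase. For $k\geq1$, these are the permutations whose word begins with $\sU_1^k$ or $\sU_1^{k-1}\sM$. Indeed, none of the first $k-1$ letters can be a right-to-left maximum, the rooks belonging to an initial string of letters $\sU$ increase exactly when all subscripts are $1$, and the first $\sM$ stands for the largest letter.

Let $L_k(u)$ count the admissible words beginning with $\sU_1^k$ or $\sU_1^{k-1}\sM$, and put $L_0=K$. Splitting off the first arch gives, for $k\geq2$,
\begin{equation}\label{e-L}
L_k(u)=xK(u)\,\frac{(1+u)L_{k-1}(u)-L_{k-1}(0)}{u}
\qquad\text{and}\qquad A_k(2431)=xL_{k-1}(0)\,S.
\end{equation}
Both formulas also hold for $k=1$, where the contribution of the empty word in $L_0$ accounts for the words beginning with $\sM$. So $L(u)\coloneqq\sum_{k\geq0}L_k(u)t^k\in\mathbb Z[t,u][[x]]$ satisfies
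\[
\bigl(u-tx(1+u)K(u)\bigr)L(u)=K(u)\bigl(u-txL(0)\bigr).
\]
We apply the kernel method. There is a unique $u_*\in x\mathbb Z[t][[x]]$ with $u_*=tx(1+u_*)K(u_*)$, and substituting it gives $txL(0)=u_*$. With $v\coloneqq1+u_*$, the second formula in \eqref{e-L} becomes
\[
\sum_{k\geq0}A_k(2431)\,t^k=Sv.
\]
Now put $u=u_*$ in \eqref{e-K} and use $txvK(u_*)=v-1$. This gives
\[
txv=v-1+xv(v-1)-\frac{v(v-1)}t+y,
\qquad\text{that is,}\qquad
(1-tx)\,v\,(1+t-v)=t(1-y).
\]
At $t=-1$ we get $(1+x)v^2=1-y=1/S$. Since $v$ has constant term $1$, we conclude that $D(x;2431)=\sqrt{S/(1+x)}$.

\smallskip
\textit{The pattern $3124$.} Let $k\geq1$. The permutations counted by $A_k(3124)$ that begin with their largest letter contribute $xA_{k-1}(3124)$. In the others, the largest letter comes after the first $k$ letters, so none of these is a right-to-left maximum. Their words are exactly those beginning with $\sU_1\sU_0^{k-1}$. The first block of such a word has the form
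\[
\sU_1\sU_0^{k-1}\,w_1\sD_{\varepsilon_1}\,w_2\sD_{\varepsilon_2}\cdots w_{k-1}\sD_{\varepsilon_{k-1}}\,w_k\sD_1,
\]
where the $w_i$ are admissible and $w_1$ is nonempty. The interior of the block has drop $0$ if and only if every $\varepsilon_i$ is $0$ and every $w_i$ has drop $0$. These blocks are thus counted by $x^k(K(0)-1)K(0)^{k-1}=(y-x)y^{k-1}$, and
\[
A_k(3124)=xA_{k-1}(3124)+(y-x)y^{k-1}S.
\]
Since $A_0(3124)=S$, induction gives $A_k(3124)=y^kS$. By \eqref{e-y}, $D(x;3124)=S/(1+y)=S^2/(2S-1)$.

\smallskip
\textit{The pattern $4213$.} Let $k\geq3$, and let $\pi\in\Sym_n(4213)$ have $\fa(\pi)\geq k$. A letter strictly between $\pi_2$ and $\pi_1$ would complete $\pi_1\pi_2\pi_3$ to an occurrence of $4213$, so $\pi_1=\pi_2+1$. Conversely, replacing the first letter of a $4213$-avoiding permutation with two consecutive integers in decreasing order creates no occurrence of $4213$. Such an occurrence would have to use both, as its $4$ and its $2$, and no letter lies between them. Hence $A_k(4213)=xA_{k-1}(4213)$ for $k\geq3$.

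For any pattern $\sigma$ and $n\geq2$, we have $a_{n,2}(\sigma)+a_{n,2}(\sigma^c)=s_n(\sigma)$ by \eqref{e-a}. The complements of $4213$ and $3124$ both have first ascent $1$, so Lemma \ref{l-B} gives $A_2(4213)=A_2(3124)=y^2S$. Since $A_0(4213)-A_1(4213)=1$, we obtain
\[
D(x;4213)=1+\frac{y^2S}{1+x}=1+\frac{(S-1)^2}{(1+x)S}.\qedhere
\]
\end{proof}

In contrast with Theorem \ref{t-limit}, the limiting proportion can now be irrational.

\begin{thm}\label{t-1342limit}
For $\sigma\in\mathcal B$, the ratio $d_n(\sigma)/s_n(\sigma)$ tends to $\sqrt3/4$, $320/1369$, or $295/1152$ according as $\fa(\sigma)$ is $1$, $2$, or $3$.
\end{thm}

\begin{proof}
By \eqref{e-Bona} and \eqref{e-y},
\[
y=\frac{-1+12x+8x^2+(1-8x)^{3/2}}{32x}.
\]
This function is analytic outside $[1/8,\infty)$. Its coefficients are nonnegative, so $|y|\leq y(1/8)=5/32$ for $|x|\leq1/8$. Each of $S$ and the three series of Theorem \ref{t-1342} has the form $\Phi(x,y)$, where $\Phi$ is, respectively,
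\[
\frac1{1-y},\qquad\frac1{\sqrt{(1+x)(1-y)}},\qquad\frac1{1-y^2},\qquad1+\frac{y^2}{(1+x)(1-y)}.
\]
These are analytic for $|x|,|y|<1$. Thus $1/8$ is the only dominant singularity of $\Phi(x,y(x))$, and the first singular term there is $\frac14\Phi_y(\frac18,\frac5{32})(1-8x)^{3/2}$. By singularity analysis \cite[Chapter VI]{FS}, the limit of $d_n(\sigma)/s_n(\sigma)$ is the value of $(1-y)^2\Phi_y$ at $(\frac18,\frac5{32})$. The three values are those stated.
\end{proof}

\subsection{The classification}

\begin{thm}\label{t-class}
For $\sigma,\sigma'\in\Sym_4$, the following are equivalent:
\begin{enumerate}
\item[\normalfont(a)] $d_n(\sigma)=d_n(\sigma')$ for all $n\geq0$;
\item[\normalfont(b)] $\sigma$ and $\sigma'$ are Wilf equivalent and $\fa(\sigma)=\fa(\sigma')$;
\item[\normalfont(c)] $a_{n,k}(\sigma)=a_{n,k}(\sigma')$ for all $0\leq k\leq n$.
\end{enumerate}
Hence there are exactly nine classes, as listed in Table \ref{tb-four}.
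\end{thm}

\begin{proof}
Suppose that (a) holds. Lemma \ref{l-fa} gives $\fa(\sigma)=\fa(\sigma')$, and Lemma \ref{l-growth} shows that $s_n(\sigma)$ and $s_n(\sigma')$ have the same exponential growth rate. This rate is $9$ on $\cM_4$, since there $s_n(\sigma)=\mu_{2n}$ and $\mu_{j+1}/\mu_j\to3$. It is $8$ on $\mathcal B$ by \eqref{e-Bona}, and it is at least $9.47$ for $1324$ and $4231$ \cite{AERWZ}. So $\sigma$ and $\sigma'$ are Wilf equivalent, and (b) holds.

Next, (b) implies (c) by Theorem \ref{t-all} for $\cM_4$ and by Lemma \ref{l-B} for $\mathcal B$. There is nothing to prove for $1324$ and $4231$, whose first ascents differ. Finally, (c) implies (a) by \eqref{e-alt}.
\end{proof}

\subsection{On longer patterns}

By Theorem \ref{t-all} and Lemma \ref{l-fa}, the three conditions of Theorem \ref{t-class} are also equivalent for $\sigma,\sigma'\in\cM_m$, for every $m\geq3$. Thus $\cM_m$ splits into exactly $m$ classes. For arbitrary patterns of a common length, Lemmas \ref{l-growth} and \ref{l-fa} show only that (a) forces equal first ascents and equal growth rates.

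\begin{question}
For patterns of a common length $m\geq5$, does condition \textup{(a)} of Theorem \ref{t-class} imply condition \textup{(c)}? What is the least $m$, if any, for which \textup{(b)} fails to imply \textup{(a)}?
\end{question}

\end{document}
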